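# A sharp sample-size threshold for iterative importance sampling with clipped weights on high-dimensional Gaussian posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear population Monte Carlo (NPMC) algorithm in the form analysed by Mariño, Míguez and Zaikin. Each iteration draws $M$ samples from a Gaussian proposal, clips the $M_c$ largest importance weights and refits the proposal by moment matching. Their error bound covers one iteration and requires $M_c\le\sqrt M$. We determine what this requirement costs when the scheme is iterated. We assume a Gaussian prior and posterior in dimension $d\to\infty$, exact weights, a sample size $M>d$ polynomial in $d$, and $M/M_c\to\infty$, and we follow the algorithm for up to $\exp(d^c)$ iterations. The outcome depends on the ratio $d^2/(M_c\log(M/M_c))$, whose critical value is $\rho_*=(71+17\sqrt{17})/4$. Below it, the proposals approach the posterior from any Gaussian prior, in a time linear in the initial relative entropy and in $\log M$. Above it, they remain asymptotically singular to the posterior, provided that the prior and posterior variances differ by a factor of two in at least $d^{1/4}$ directions. For such priors the critical sample size under the rule $M_c\le\sqrt M$ is $d^4/(2\rho_*\log d)^2$, whereas $M\gg d^2$ suffices with heavier clipping.

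**Keywords:** population Monte Carlo; importance sampling; weight clipping; lower bounds; phase transition.

## 1 Introduction

Adaptive importance samplers learn a proposal distribution from their own weighted output. Population Monte Carlo [8] is a standard example. Its main difficulty arises in the early iterations, when the proposal is poor and a few weights dominate. A common remedy is to truncate or smooth the largest weights [13, 20]. The nonlinear population Monte Carlo (NPMC) method of Koblents and Míguez [15] does this at every iteration, lowering the $M_c$ largest of the $M$ weights to a common value. Mariño, Míguez and Zaikin [16] applied it to a stochastic multicellular clock. Under boundedness assumptions, they proved an almost sure error rate $M^{-1/2+\epsilon}$ whenever $M_c\le\sqrt M$, even with estimated weights. The assumptions were weakened in [17].

Those theorems concern a single iteration with a fixed proposal, and their constants depend on its quality. The natural improvement would be to show that the iteration produces a good proposal. A Gaussian on $\mathbb R^d$ has about $d^2/2$ parameters, so one may hope that $M\gg d^2$ is enough, at least when the posterior is itself Gaussian.

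The work we know of does not settle this. The sample size needed for one step of importance sampling is well understood [1, 5, 9]. For the related cross-entropy method, Beh, Shadmi and Simatos [3] show that polynomially many samples suffice over a fixed number of iterations when the event of interest has non-vanishing probability. Beh, Morio and Simatos [2] find a phase transition for a single weighted covariance estimate. For clipped weights, El-Laham, Elvira and Bugallo [11] require $M_c>d$ in order to keep the covariance update stable, and they report a simulation in which NPMC stays far from a Gaussian target.

In this paper we find the threshold of the iterated algorithm, including its constant, for Gaussian priors and posteriors and exact weights. We let $d\to\infty$, with $M>d$ polynomial in $d$ and $M/M_c\to\infty$. The threshold is

$$
M_c\log\frac M{M_c}=\frac{d^2}{\rho_*},\qquad \rho_*=\frac{71+17\sqrt{17}}4\approx35.27 .
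$$

With less clipping, a run started from a prior that is mismatched in many directions is trapped for $\exp(d^c)$ iterations: the sampling error of the refitted covariance cancels the progress made by reweighting (Theorem 1). With more clipping, no Gaussian starting point is trapped (Theorem 2). Under the rule $M_c\le\sqrt M$ the critical sample size is therefore of order $d^4/\log^2d$, and the hoped-for improvement fails by a factor of nearly $d^2$. Within any constant factor of the threshold, a run started near the posterior still converges, so the algorithm is bistable on the unfavourable side.

The analysis rests on the observation that clipping replaces the posterior by a density proportional to the minimum of two Gaussian functions, which is log-concave. This gives estimates that are uniform over all Gaussian proposals, however ill-conditioned.

Sections 2 and 3 describe the model and the algorithm. Section 4 contains the two theorems, Section 5 applies them to the choice of $M_c$, and Section 6 concludes. Two random matrix estimates are proved in the appendices.

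## 2 Gaussian model

The unknown parameter $\theta\in\mathbb R^d$ has a non-degenerate Gaussian prior $p_0$. The data are fixed, and the posterior density $\pi$ is also Gaussian. This happens, for instance, in a linear Gaussian state space model whose means depend linearly on $\theta$. It is a favourable case for the algorithm, because the proposal family contains the target.

The algorithm commutes with invertible affine changes of variables. Hence we take

$$
\pi=\mathcal N(0,I),\qquad p_0=\mathcal N(\mu_0,\Sigma_0)
$$

without loss of generality. The eigenvalues of $\Sigma_0$ are the ratios of prior to posterior variance along the principal directions.

## 3 Algorithm

We use the scheme of [16, Section 3], with exact likelihoods and an arbitrary clipping parameter $M_c\ge1$.

***Initialisation.*** Set $q_0=p_0$.

***Iterative step.*** For $k=0,1,\dots$, given $q_k=\mathcal N(\mu_k,\Sigma_k)$:

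1. Draw $\theta_k^1,\dots,\theta_k^M$ independently from $q_k$, and evaluate the weights $\pi(\theta_k^i)/q_k(\theta_k^i)$ up to a common factor.
2. Replace every weight that exceeds the $M_c$-th largest by that value. Normalise the result to obtain $\mathsf w_k^1,\dots,\mathsf w_k^M$.
3. Output $\pi_k^M=\sum_i\mathsf w_k^i\delta_{\theta_k^i}$, and let $\mu_{k+1}$ and $\Sigma_{k+1}$ be its mean and covariance.

If $M>d$, every $\Sigma_k$ is almost surely positive definite. We write $(f,\pi)$ for the integral of $f$ with respect to $\pi$.

## 4 Analysis

### 4.1 Notation

Let

$$
L=\log\frac M{M_c},\qquad \rho_d=\frac{d^2}{M_cL},\qquad \omega=(1+\rho_d)L .
$$

For $0\le\alpha\le1$ and $u>1$, define

$$
\psi(\alpha)=\frac{(1-\alpha)^2}{2(2-\alpha)},\qquad \Phi(u)=\frac{2u-1}{\psi(1/u)}=\frac{2u(2u-1)^2}{(u-1)^2}.
$$

The function $\psi$ is decreasing. The minimum of $\Phi$ is attained where $2u^2-5u+1=0$, namely at $u_*=(5+\sqrt{17})/4$, and $\Phi(u_*)=\rho_*$. Note that $u_*^2>5.2$ and

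$$
\rho_*\psi(\alpha)\le(2-\alpha)/\alpha\qquad(0<\alpha\le1).\tag{1}
$$

Informally, a proposal at relative entropy $u^2L$ from the posterior is replaced by one at relative entropy $[(u-1)^2+\rho_d\psi(1/u)]L$. The first term is what reweighting leaves, and the second is sampling error. Progress stops when $\Phi(u)=\rho_d$. The lemmas below turn this description into inequalities.

Consider one iteration, from $q=\mathcal N(\mu,\Sigma)\ne\pi$ to $q'=\mathcal N(\mu',\Sigma')$. Let $\mathbb E$ denote expectation under $q$, and set

$$
D=\mathrm{KL}(q\|\pi),\qquad h=\log(\pi/q)+D,\qquad \Lambda(\beta)=\log\mathbb Ee^{\beta h}\quad(0\le\beta\le1).
$$

Then $h$ is a non-constant quadratic polynomial with mean zero and variance $s^2=\frac12\|\Sigma-I\|_F^2+\mu^\top\Sigma\mu$. Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm.

With $\lambda_j$ the eigenvalues of $\Sigma$ and $\epsilon=d^{-1/10}$, we measure the covariance mismatch by

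$$
b=\frac14\sum_j\frac{(\lambda_j-1)^2}{(1+|\lambda_j-1|)^2},\qquad
B=\frac{\epsilon^2}{4(1+\epsilon^2)}\sum_j\frac{(\lambda_j-1)^2}{\epsilon^2+(\lambda_j-1)^2},\qquad u=\sqrt{B/L}.
$$

Each direction contributes at most $\epsilon^2/4$ to $B$, so $B$ detects only mismatch that is spread over many directions. The Cauchy–Schwarz inequality gives $B\le b$. We write $D'$, $b'$ and $B'$ for the corresponding quantities of $q'$.

The second derivative $\Lambda''(\beta)$ is the variance of $h$ under the Gaussian density proportional to $q^{1-\beta}\pi^\beta$. It is at least $\frac12\sum_j(\lambda_j-1)^2/(1-\beta+\beta\lambda_j)^2$. Therefore

$$
\Lambda''\ge2b\ \text{ on }[0,1],\qquad D=\Lambda(1)\ge b\ge B.\tag{2}
$$

To describe the clipping, let

$$
F(r)=q(h>r),\qquad G(r)=\mathbb E\min\{1,e^{h-r}\},\qquad \alpha(r)=1-F(r)/G(r).
$$

Put $\delta=\min\{1/2,\,d^{1/100}M_c^{-1/2}\}$ and choose $t$ with $F(t)=(1+\delta)M_c/M$. Define

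$$
w=\min\{1,e^{h-t}\},\quad \tilde\pi=\frac{wq}{G(t)},\quad \alpha=\alpha(t),\quad \Delta=t+\log G(t),\quad \nu=\frac{d^2\,\mathbb Ew^2}{4MG(t)^2}.
$$

Finally, let $\bar q=\mathcal N(\bar\mu,\bar\Sigma)$ have the same mean and covariance as $\tilde\pi$. All of these objects are deterministic functions of $q$.

Limits are taken as $d\to\infty$. The symbols $o(\cdot)$ and $O(\cdot)$, and the positive constants $c$ and $C$, are **uniform in $q$**. An event holds *with overwhelming probability* (w.o.p.) if, for large $d$ and every $q$ under consideration, it fails with probability at most $\exp(-d^{c_0})$, where $c_0>0$ is a small absolute constant. We set $T_d=\exp(d^{c_0/2})$. By a union bound, such an event holds at all iterations $k\le T_d$ with probability tending to one.

### 4.2 Assumptions and preliminary results

**Assumption 1.** $M>d$, $\log M=O(\log d)$ and $M/M_c\to\infty$.

**Assumption 2.** At least $d^{1/4}$ eigenvalues of $\Sigma_0$ lie outside $(1/2,2)$.

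Assumption 1 is in force throughout. Assumption 2 is used only for the lower bound, and it places no restriction on $\mu_0$.

**Lemma 1.** *The density $\tilde\pi$ and the function $G$ are log-concave, and $\alpha(r)=-G'(r)/G(r)$ is non-decreasing. Moreover,*

$$
\mathrm{KL}(\bar q\|q)\le L,\qquad \mathrm{KL}(\bar q\|\pi)\le D-\Delta .
$$

**Proof.** The function $(\theta,r)\mapsto\min\{q(\theta),e^{D-r}\pi(\theta)\}$ is jointly log-concave. Its section at $r=t$ is proportional to $\tilde\pi$. Its integral over $\theta$ is $G(r)$, which is log-concave by Prékopa's theorem on marginals [18]. Differentiation gives $G'=F-G$.

We have $\tilde\pi\le q/G(t)\le e^Lq$ and $\tilde\pi\le e^{D-\Delta}\pi$, so both inequalities hold with $\tilde\pi$ in place of $\bar q$. Passing to $\bar q$ preserves the expectations of $\log q$ and $\log\pi$, and it cannot decrease the entropy. ∎

The next lemma identifies $\alpha$ with an approximate maximiser in a Legendre transform. This mechanism is familiar from sums of random exponentials [4]. Here log-concavity makes it uniform in $q$.

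**Lemma 2.** *The following estimates hold.*

- (a) $\alpha^2b\le(1+o(1))L$.
- (b) $\Delta+L\ge(1-o(1))(\alpha b+L/\alpha)$.
- (c) $\Delta\ge c\min\{D,1\}-o(1)$ *and* $s\le C(1+\Delta)$.
- (d) *If $M_c\ge d^{4/3}$, then $\nu\ge\rho_dL(\psi(\alpha)-o(1))$. If also $b\ge L$, then $\nu=\rho_dL(\psi(\alpha)+o(1))$.*
- (e) $\nu\le\rho_d\min\{(1-\alpha)L/4,\ C(1+\Delta)^2/L\}$.

**Proof.** A centred quadratic polynomial of a Gaussian vector satisfies $\mathbb Eh^4\le15s^4$. By Hölder's inequality, $\kappa:=\mathbb Eh_+=\mathbb Eh_-\ge s/8$, and hence $a:=F(0)\in[1/64,63/64]$. Since $F(t)\to0$, we have $t>0$.

Write $g=-\log G$. This function is non-decreasing and 1-Lipschitz, and

$$
g(t)=L+\log(1-\alpha)-\log(1+\delta)\le L.\tag{3}
$$

*Parts (a) and (b).* Fix $r\le t$ with $\alpha(r)>0$, and let $r_0=r-g(r)/\alpha(r)$. Log-concavity gives $G(x)\le\min\{1,e^{-\alpha(r)(x-r_0)}\}$ for all $x$. For $0<\beta<\alpha(r)$, Fubini's theorem then yields

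$$
\frac{e^{\Lambda(\beta)}}{1-\beta}=\int_{\mathbb R}\beta e^{\beta x}G(x)\,dx\le e^{\beta r_0}\frac{\alpha(r)}{\alpha(r)-\beta}.
$$

Taking $\beta_r=(1-1/L)\alpha(r)$, we obtain

$$
\beta_rr-\Lambda(\beta_r)\ge g(r)-1-\log L.\tag{4}
$$

This also holds if $\alpha(r)=0$, because then $g(r)=0$.

Let $\beta_*$ maximise $\varphi(\beta)=\beta t-\Lambda(\beta)$ on $[0,1]$. Since $\min\{1,x\}\le x^\beta$, we have $\varphi(\beta_*)\le g(t)$. By (2), $\varphi(\beta_*)-\varphi(\beta)\ge b(\beta-\beta_*)^2$. Applying this at $\beta=0$, and at $\beta=\beta_r$ together with (4), gives

$$
b\beta_*^2\le L,\qquad b(\beta_r-\beta_*)^2\le3\log L\quad\text{for }t-\log L\le r\le t.\tag{5}
$$

The case $r=t$ proves (a). Next, (4), (a) and $\Lambda(\beta)\ge b\beta^2$ give $\alpha t\ge\alpha^2b+g(t)-o(L)$. By (3), $(1-\alpha)g(t)\ge(1-\alpha)L-1$. Since $\Delta=t-g(t)$, it follows that $\alpha(\Delta+L)\ge\alpha^2b+L-o(L)$, which is (b).

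*Part (c).* We have $e^\Delta=\mathbb Ee^{\min\{h,t\}}$ and $\mathbb E(h-t)_+\le s\sqrt{F(t)}=o(s)$. Jensen's inequality, applied separately on $\{h>0\}$ and $\{h\le0\}$, gives

$$
\Delta\ge\log\big(ae^{\kappa/a}+(1-a)e^{-\kappa/(1-a)}\big)-o(s)\ge c\min\{s,s^2\}-o(1).
$$

Both claims follow, because $D\le Cs^2$ when $s\le1/4$.

*Part (d).* The definitions give the first identity below. The second follows from an elementary integration for each fixed value of $h$:

$$
\nu=\frac{\rho_dL(1-\alpha)}{4(1+\delta)}\,\frac{\mathbb Ew^2}{G(t)},\qquad
\frac{\mathbb Ew^2}{G(t)}=2-2\int_0^\infty e^{-2x}\frac{G(t-x)}{G(t)}\,dx.\tag{6}
$$

Log-concavity gives $G(t-x)/G(t)\le e^{\alpha x}$, so $\mathbb Ew^2/G(t)\ge2(1-\alpha)/(2-\alpha)$. As $\delta\to0$, this is the lower bound. If $b\ge L$, then (5) shows that $\alpha(r)=\alpha+o(1)$ on $[t-\log L,t]$. The integrand in (6) is at most $e^{-x}$, so the integral equals $1/(2-\alpha)+o(1)$.

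*Part (e).* The first bound follows from (6) and $w^2\le w$. If $g(t)<L/2$, then $\nu\le d^2/(4MG(t))\le\rho_dLe^{-L/2}$, which implies the second.

Otherwise $t\ge L/3$. The concave increasing function $r-g(r)$ is at least $-\log64$ at $0$ and equals $\Delta$ at $t$. Its derivative $1-\alpha(r)$ is therefore at most $\gamma:=C(1+\Delta)/L$ on $[t/2,t]$. Hence $G(t-x)/G(t)\ge e^{(1-\gamma)x}$ for $0\le x\le t/2$, and (6) gives $\mathbb Ew^2/G(t)\le2\gamma+2e^{-L/6}\le C\gamma$. Thus $\nu\le C\rho_dL\gamma^2$. ∎

We turn to the sampling error. Define a vector $\mathbf e$ and a symmetric matrix $E$ by

$$
\mu'=\bar\mu+\bar\Sigma^{1/2}\mathbf e,\qquad \Sigma'=\bar\Sigma^{1/2}(I+E)\bar\Sigma^{1/2}.
$$

**Lemma 3.** *Let $M_c\ge d^{4/3}$, and let $H$ be a real symmetric matrix determined by $q$, with $\|H\|_F\le1$. Then, w.o.p.,*

$$
\|E\|\le Cd^{-1/8},\qquad |\mathbf e|+|\mathrm{tr}(HE)|+\big|\,\|E\|_F-2\sqrt\nu\,\big|\le Cd^{-1/8}\sqrt\omega .
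$$

The proof is in Appendix A. It leads to the two inequalities on which the theorems rest.

**Lemma 4.** *Let $M_c\ge d^{4/3}$. Then, w.o.p.,*

$$
B'\ge L(u-1)_+^2+\nu-o\big(\omega+\sqrt{\omega B}\big).\tag{7}
$$

*If $\rho_d$ is bounded, then also, w.o.p.,*

$$
D'\le D-\Delta+\nu+o(1+\Delta).\tag{8}
$$

**Proof.** Write $\bar\mu=\mu+\Sigma^{1/2}\mathbf a$ and $\bar\Sigma=\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and let $\bar B$ be the value of $B$ at $\bar\Sigma$. By Lemma 1, the eigenvalues $\gamma_j$ of $\Gamma$ satisfy

$$
|\mathbf a|^2+\sum_j(\gamma_j-1-\log\gamma_j)\le2L.\tag{9}
$$

*From $B$ to $\bar B$.* Form $\Gamma_1$ from $\Gamma$ by resetting to 1 each eigenvalue with $|\log\gamma_j|>\sqrt\epsilon$. By (9), $\Gamma-\Gamma_1$ has rank $O(L/\epsilon)$, and $\|\log\Gamma_1\|_F^2\le(4+o(1))L$. The summand in $B$ has total variation at most $\epsilon^2/2$ as a function of $\lambda$. By eigenvalue interlacing, replacing $\Gamma$ by $\Gamma_1$ therefore changes $\bar B$ by $O(\epsilon L)$.

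The Gel'fand–Naimark theorem [7, Section III.4] states that the difference between the ordered log-eigenvalues of $\Sigma^{1/2}\Gamma_1\Sigma^{1/2}$ and those of $\Sigma$ is majorised by the log-eigenvalues of $\Gamma_1$. Its Euclidean norm is thus at most $\|\log\Gamma_1\|_F$. Now $2\sqrt B$ is the Euclidean norm of the vector with entries

$$
\frac{\lambda_j-1}{\sqrt{(1+\epsilon^2)\big(1+(\lambda_j-1)^2/\epsilon^2\big)}},
$$

and differentiation shows that each entry is a 1-Lipschitz function of $\log\lambda_j$. Consequently

$$
\sqrt{\bar B}\ge\sqrt B-(1+o(1))\sqrt L.\tag{10}
$$

*From $\bar B$ to $B'$.* With $\zeta=1+\mathrm i\epsilon$, we have

$$
4(1+\epsilon^2)B=\epsilon^2d-\epsilon^3\,\mathrm{Im}\,\mathrm{tr}(\Sigma-\zeta I)^{-1}.
$$

Let $P_l=\epsilon^l\bar\Sigma(\bar\Sigma-\zeta I)^{-l}$ for $l=1,2$. The scalar identities

$$
\frac{\epsilon\lambda}{\lambda-\zeta}-\mathrm i=\frac{(\epsilon-\mathrm i)(\lambda-1)}{\lambda-\zeta},\qquad \frac{\epsilon}{\lambda-\zeta}-\mathrm i=\frac{-\mathrm i(\lambda-1)}{\lambda-\zeta}
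$$

show that $\|P_l\|\le C$ and $\|P_1-\mathrm iI\|_F+\|P_2+I\|_F\le C\sqrt{\bar B}/\epsilon$. By Lemma 3, $\|E\|/\epsilon=O(d^{-1/40})$ w.o.p. The resolvent series therefore converges, and

$$
4(1+\epsilon^2)(B'-\bar B)=\sum_{n\ge1}(-1)^{n+1}\epsilon^{2-n}\,\mathrm{Im}\,\mathrm{tr}\big[P_2E(P_1E)^{n-1}\big].
$$

We estimate the terms using Lemma 3 and the bound $4\nu\le\omega$.

- The term $n=1$ is $o(\sqrt{\omega\bar B})$, because $\|\epsilon\,\mathrm{Im}\,P_2\|_F\le C\sqrt{\bar B}$.
- The term $n=2$ is $\|E\|_F^2+O(\|E\|\,\|E\|_F\sqrt{\bar B}/\epsilon)=4\nu+o(\omega+\sqrt{\omega\bar B})$.
- The remaining terms sum to $O(\|E\|_F^2\|E\|/\epsilon)=o(\omega)$.

Hence $B'\ge(\sqrt{\bar B}-o(\sqrt\omega))_+^2+\nu-o(\omega)$. Together with (10), this proves (7).

*The relative entropy.* Direct calculation gives

$$
D'-\mathrm{KL}(\bar q\|\pi)=\tfrac12\big[\mathrm{tr}\,E-\log\det(I+E)\big]+\tfrac12\mathrm{tr}\big((\bar\Sigma-I)E\big)+\bar\mu^\top\bar\Sigma^{1/2}\mathbf e+\tfrac12\mathbf e^\top\bar\Sigma\mathbf e .
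$$

Here $\omega=O(L)=O(\log d)$, so the first term is $\nu+o(1)$ by Lemma 3. From (9), $|\mathbf a|^2+\|\Gamma-I\|_F\le CL$. Since $\|\Sigma\|\le1+\sqrt2s$ and $|\Sigma^{1/2}\mu|\le s$, it follows that

$$
\|\bar\Sigma-I\|_F+|\bar\Sigma^{1/2}\bar\mu|\le CL(1+s).
$$

By Lemmas 3 and 2(c), the other three terms are $O(d^{-1/8}L^2(1+\Delta))$. Lemma 1 now yields (8). ∎

When $M_c$ is small, the sampling error is too large to be treated as a perturbation. The following substitute is proved in Appendix B.

**Lemma 5.** *If $M_c<d^{4/3}$ and $b\ge d^{1/20}$, then $b'\ge d^{1/20}$ w.o.p.*

### 4.3 Lower bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\liminf\rho_d>\rho_*$ (the limit may be infinite). Choose any $v\ge u_*$ with $\Phi(v)<\liminf\rho_d$. With probability tending to one, the following hold for every $k\le T_d$.*

1. *$\mathrm{KL}(q_k\|\pi)\ge v^2L$ and $\|\Sigma_k-I\|_F^2\ge4v^2L$.*
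2. *There is a set $A_k$, determined by $q_k$, such that $q_k(A_k)\ge1-e^{-5L}$ and $\pi(A_k)\le e^{-L/1000}$.*

*If, in addition, $M_c\le\sqrt M$, then at any prescribed iteration $k\le T_d$ all $M$ samples lie in $A_k$ with probability tending to one. The error $|(f,\pi_k^M)-(f,\pi)|$ for $f=\mathbb I_{A_k}$ then tends to 1 in probability.*

**Proof.** Assumption 2 gives $b\ge cd^{1/4}$ and $B\ge cd^{1/20}$ at $k=0$, while $L=O(\log d)$. We claim that $b\ge v^2L$ for all $k\le T_d$, with probability tending to one. If $M_c<d^{4/3}$, this follows from Lemma 5.

Let $M_c\ge d^{4/3}$, and suppose that $u\ge v$. Lemma 2(a) gives $\alpha\le1/v+o(1)$. Lemma 2(d) then gives $\nu\ge\rho_dL(\psi(1/v)-o(1))$. The error term in (7) is $o((1+\rho_d+u^2)L)$, so w.o.p.

$$
B'/L\ge(1-o(1))\big[(v-1)^2+\rho_d\psi(1/v)\big].
$$

Since $(v-1)^2+\Phi(v)\psi(1/v)=v^2$, the right-hand side exceeds $v^2$ for large $d$. The condition $u\ge v$ is thus preserved, and the claim follows by induction. Statement 1 is a consequence of (2) and $\|\Sigma-I\|_F^2\ge4b$.

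For statement 2, take $\beta=0.98$, $r=(5L+\Lambda(\beta))/\beta$ and $A=\{h\le r\}$. Chernoff's bound gives $q(A^c)\le e^{-5L}$. By (2), the function $(\Lambda(x)-bx^2)/x$ is non-decreasing, so $\Lambda(1)-\Lambda(\beta)/\beta\ge(1-\beta)b$. Since $b\ge5.2L$,

$$
\pi(A)=\mathbb E\big[e^{h-\Lambda(1)}\mathbb I_A\big]\le e^{-\Lambda(1)+(1-\beta)r+\Lambda(\beta)}\le e^{-(1-\beta)(b-5L/\beta)}\le e^{-L/1000}.
$$

Finally, if $M_c\le\sqrt M$, the conditional probability that some sample falls outside $A$ is at most $Me^{-5L}\le M^{-3/2}$. ∎

**Remark 1.** The last conclusion concerns the positions of the samples. No reweighting at the final iteration can repair it, including a return to unclipped weights.

**Remark 2.** Theorem 1 also holds if each weight is multiplied by an independent lognormal factor whose law does not depend on $\theta$. This is the usual idealisation of a particle filter likelihood estimate [6]. To see this, replace $h$ by $h+Z$, with $Z$ an independent centred Gaussian variable, in the definitions of $\Lambda$, $F$, $G$ and $w$. Prékopa's theorem, with an extra integration over $Z$, shows that $G$ and $\tilde\pi$ are still log-concave. We also retain $\tilde\pi\le e^Lq$ and $\Lambda''\ge2b$. The proofs of Lemma 2(a), Lemma 2(d), Lemma 3, inequality (7) and Lemma 5 then apply unchanged and give $b\ge v^2L$. The conclusions follow from this bound as before, using the exact $h$.

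### 4.4 Asymptotic convergence

The next theorem shows that the constant $\rho_*$ cannot be lowered. Let $D_0=\mathrm{KL}(q_0\|\pi)$.

**Theorem 2.** *Let Assumption 1 hold, together with one of the following conditions:*

- *(i) $\limsup\rho_d<\rho_*$, and $q_0$ is any non-degenerate Gaussian;*
- *(ii) $\limsup\rho_d<\infty$ and $D_0=o(L)$.*

*Then there are a constant $C$ and a sequence $\varepsilon_d\to0$ such that, with probability tending to one,*

$$
\mathrm{KL}(q_k\|\pi)\le\varepsilon_d\qquad\text{whenever }\ C(D_0+L)\le k\le T_d .
$$

*At any prescribed iteration in this range, $(f,\pi_k^M)-(f,\pi)\to0$ in probability for every $f$ with $|f|\le1$ that is chosen before the samples of that iteration are drawn.*

**Proof.** Since $\rho_d$ is bounded, $M_c\ge d^{4/3}$ for large $d$, and $\omega=O(L)$. We work on the event that (7) and (8) hold at every iteration up to $T_d$. Should a proposal equal $\pi$ exactly, the proofs of Lemma 3 and of (8) apply with $w\equiv1$, and they give $D'=d^2/(4M)+o(1)=o(1)$.

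*Near the posterior.* By Lemma 2(e), $\nu=o(1)$ when $\Delta\le1$. The geometric mean of the two bounds in that lemma gives $\nu\le C\sqrt{1-\alpha}\,(1+\Delta)$ in general. We can therefore fix $\eta\in(0,1/4)$ so small that $\alpha\ge1-\eta$ implies $\nu\le\Delta/4+o(1)$. By (8) and Lemma 2(c),

$$
\alpha\ge1-\eta\quad\Longrightarrow\quad D'-D\le-\Delta/2+o(1)\le-c\min\{D,1\}+o(1).\tag{11}
$$

Lemma 1 implies $\Delta\le D$. If $D\le\eta L/2$, Lemma 2(b) therefore gives $\alpha\ge1-\eta$. By (11), the region $D\le\eta L/2$ is invariant, and inside it $D$ falls to $o(1)$ in $O(L)$ iterations and stays there. This settles case (ii).

*Far from the posterior.* In case (i), decrease $\eta$ so that $\limsup\rho_d<(1-3\eta)\rho_*$. We cannot show that $D$ itself decreases, because a few badly fitted directions may make the weights degenerate. We use instead

$$
\tilde B=\max\{B,\eta^2L/4\},\qquad U=D-\tilde B,\qquad V=D+\rho_*\eta^{-2}U .
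$$

The sampling error $\nu$ appears in both (7) and (8), so it cancels in the increment of $U$.

Let $\Delta_0=\alpha u^2+1/\alpha-1$. Lemma 2(b) gives $\Delta\ge L\Delta_0-o(L+\Delta)$ and $uL=O(L+\Delta)$. Considering $u\ge1$ and $u\le1$ separately, we also find that

$$
\Delta_0-\big[u^2-(u-1)_+^2\big]\ge(1-\alpha\max\{u,1\})^2/\alpha .
$$

Subtracting (7) from (8) and using $\tilde B'\ge B'$, we obtain

$$
U'-U\le-L(1-\alpha\max\{u,1\})^2+(\tilde B-B)+o(L+\Delta).\tag{12}
$$

We now show that $V'\le V-c$ whenever $D\ge1$. There are four cases.

1. Suppose that $\alpha\max\{u,1\}<1-\eta$. Then (12) gives $U'-U\le-\frac34\eta^2L+o(L+\Delta)$. By (8) and Lemma 2(e), $D'-D\le-\Delta+\rho_*L/4+o(L+\Delta)$. Hence $V'-V\le-cL$.

2. Suppose that $\alpha\ge1-\eta$ and $u\le\eta/2$. Then $\tilde B$ is at its minimum value, so $U'-U\le D'-D$. The claim follows from (11).

3. Suppose that $\alpha\ge1-\eta$ and $\eta/2<u\le1$. Then $\Delta_0\ge\eta^2/8$, so $\Delta\ge cL$. By (12), $U'-U\le o(\Delta)$, and (11) gives $V'-V\le-cL$.

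4. Suppose that $u>1$ and $\alpha u\ge1-\eta$. Then $\Delta_0\ge(1-2\eta)(2-\alpha)/\alpha$. Again $\Delta\ge cL$ and $U'-U\le o(\Delta)$. Since $b\ge L$, Lemma 2(d) and (1) give
$$
\nu\le(1-3\eta)L\,\frac{2-\alpha}\alpha+o(L)\le(1-\eta+o(1))\Delta .
$$
By (8), $V'-V\le-(\eta-o(1))\Delta\le-cL$.

Initially $V\le CD_0$, and (2) shows that $V\ge-CL$ always. Thus $D<1$ is reached within $C(D_0+L)$ iterations, after which the first part of the proof applies.

*The estimator.* When $D=o(1)$, Pinsker's inequality gives $\mathbb E|e^h-1|=o(1)$. The $M_c$-th largest value of $h$ is non-negative w.o.p., so each clipped value of $e^h$ differs from 1 by at most $|e^h-1|$. Hence $(f,\pi_k^M)$ differs by $o(1)$, in probability, from the unweighted sample mean of $f$. That mean has conditional variance at most $1/M$ and conditional expectation $(f,q_k)=(f,\pi)+o(1)$. ∎

**Remark 3.** If $\rho_d$ converges to a finite limit larger than $\rho_*$, then Theorem 1 and Theorem 2(ii) both apply. With the same $M$ and $M_c$, a warm start converges, while a start that satisfies Assumption 2 is trapped.

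## 5 The choice of the clipping parameter

**Corollary 1.** *Let $M>d$ be polynomially bounded in $d$, fix $\varepsilon\in(0,1)$, and set*

$$
M_*(d)=\frac{d^4}{(2\rho_*\log d)^2}.
$$

1. *If $M\le(1-\varepsilon)M_*(d)$ and Assumption 2 holds, then Theorem 1 applies for every choice of $1\le M_c\le\sqrt M$.*
2. *If $M\ge(1+\varepsilon)M_*(d)$ and $M_c=\lfloor\sqrt M\rfloor$, then Theorem 2(i) applies.*
3. *If $M/d^2\to\infty$ and $M_c=d^2$, then Theorem 2(i) applies.*

**Proof.** The function $x\log(M/x)$ increases for $x\le M/e$. Hence $M_c\le\sqrt M$ implies $M_cL\le\frac12\sqrt M\log M$, with asymptotic equality when $M_c=\lfloor\sqrt M\rfloor$. This bound increases with $M$. At $M=(1\pm\varepsilon)M_*(d)$ it is asymptotic to $\sqrt{1\pm\varepsilon}\,d^2/\rho_*$, which proves the first two statements. In the third, $\rho_d=1/L\to0$. ∎

These are asymptotic statements, and the constant in $M_*(d)$ is small: $M_*(d)$ exceeds $d^2$ only when $d$ is above about 430. They say nothing about the four-parameter experiments in [16]. Nor do they contradict the theorem proved there, which fixes the dimension and the proposal and assumes bounded weights. They limit its extension to the iterated algorithm in growing dimension.

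## 6 Conclusion

For Gaussian priors and posteriors, exact weights and polynomial sample sizes with $M/M_c\to\infty$, we have located the point at which NPMC stops being able to find its target from a prior that is mismatched in many directions. It is $M_c\log(M/M_c)=d^2/\rho_*$. The condition $M_c\le\sqrt M$ keeps the bias of one iteration at the Monte Carlo level, but it raises the sample size needed for adaptation from just above $d^2$ to order $d^4/\log^2d$. This suggests clipping heavily while the proposal is being learnt, and reserving the square-root rule for the final estimate. We have not treated non-Gaussian posteriors, regularised covariance updates, or the convergence side of the threshold with noisy weights.

## Appendix A. Proof of Lemma 3

We use three known results.

- **Isotropic log-concave vectors.** Such a vector $\xi\in\mathbb R^d$ satisfies $\Pr\big(\big||\xi|/\sqrt d-1\big|\ge x\big)\le C\exp(-c\sqrt d\min\{x^3,x\})$ [12]. By Borell's lemma, the moments of any fixed order of its one-dimensional marginals are bounded by absolute constants.
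- **Matrix Bernstein inequality** [19]. Consider a sum of independent centred symmetric matrices of size $O(d)$, each of norm at most $K$, whose total variance has norm at most $\sigma^2$. Its norm exceeds $x$ with probability at most $Cd\exp(-cx^2/(\sigma^2+Kx))$. By dilation, this also covers vectors.
- **Talagrand's inequality** [14]. Let $Z$ be the Euclidean norm of a sum of independent centred vectors, each of norm at most $K$. If every unit linear functional of the sum has variance at most $\sigma^2$, then $\Pr(|Z-\mathbb EZ|>x)\le2\exp(-cx^2/(\sigma^2+K\,\mathbb EZ+Kx))$.

Write $m=M_c$, $W=MG(t)\ge m$ and $\xi=\bar\Sigma^{-1/2}(\theta-\bar\mu)$. Under $\tilde\pi$, the vector $\xi$ is isotropic and log-concave. A subscript $i$ denotes evaluation at the $i$-th sample.

Choose $t^+$ with $F(t^+)=(1-\delta)m/M$, and let $w^+=\min\{1,e^{h-t^+}\}$. Since $\delta^2m=d^{1/50}$, the binomial Chernoff bound shows that the $m$-th largest value $\hat t$ of $h$ lies in $[t,t^+]$ w.o.p. The algorithm uses weights proportional to $\hat w_i=\min\{1,e^{h_i-\hat t}\}$, and then $w_i^+\le\hat w_i\le w_i$. Because $\alpha(\cdot)$ is non-decreasing,

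$$
G(t^+)/G(t)\ge F(t^+)/F(t)\ge1-2\delta.\tag{13}
$$

Define

$$
(S_0,S_1,S_2)=W^{-1}\sum_i\hat w_i\,(1,\ \xi_i,\ \xi_i\xi_i^\top-I).
$$

Then $\mathbf e=S_1/S_0$ and $E=S_2/S_0-\mathbf e\mathbf e^\top$.

*Truncation.* Let $\mathcal G=\{||\xi|/\sqrt d-1|\le d^{-1/8}\}$. The first result above and the Cauchy–Schwarz inequality bound the integral of $(d^2+|\xi|^4)\mathbb I_{\mathcal G^c}$ under $\tilde\pi$ by $\exp(-d^{1/9})$. By Markov's inequality, the samples outside $\mathcal G$ contribute at most $\exp(-d^{1/10})$ to each sum, w.o.p. We omit them from now on.

*The sums with $w_i$ in place of $\hat w_i$.* These are sums of independent terms, with means $1$, $0$ and $0$ up to errors of order $\exp(-d^{1/9})$. The terms of $S_1$ have norm at most $C\sqrt d/m$ and total variance at most $Cd/m$. The terms of $S_2$ have Frobenius norm at most $Cd/m$. Since $w^2\le w$, their total matrix variance has norm at most $Cd/m$. As $m\ge d^{4/3}$, Bernstein's inequality gives, w.o.p.,

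$$
|S_0-1|+\|S_2\|\le Cd^{-1/8},\qquad |S_1|\le Cd^{1/100}\sqrt{d/m}.\tag{14}
$$

For $\|H\|_F\le1$, diagonalising $H$ and applying Minkowski's inequality shows that $\xi^\top H\xi$ has variance at most $Cd$ under $\tilde\pi$. Hence $\mathrm{tr}(HS_2)$ has variance at most $Cd/m$, and Bernstein's inequality applies to it.

On $\mathcal G$ we have $\|\xi\xi^\top-I\|_F^2=(1+O(d^{-1/8}))d^2$. Thus $Z=\|S_2-\mathbb ES_2\|_F$ satisfies $\sqrt{\mathbb EZ^2}=2\sqrt\nu+O(d^{-1/8}\sqrt\omega)$. In Talagrand's inequality with $x=d^{-1/8}\sqrt\omega$, the exponent is at least $cd^{-1/4}m/d\ge cd^{1/12}$. Integrating the same tail bound gives $\sqrt{\mathbb EZ^2}-\mathbb EZ\le x$. Consequently, w.o.p.,

$$
|\mathrm{tr}(HS_2)|+\big|\,\|S_2\|_F-2\sqrt\nu\,\big|\le Cd^{-1/8}\sqrt\omega.\tag{15}
$$

*Restoring $\hat w_i$.* By (13) and Bernstein's inequality, $W^{-1}\sum_i(w_i-w_i^+)\le4\delta$ w.o.p. This changes $S_0$ by $O(\delta)$ and $S_1$ by $O(\delta\sqrt d)$. It changes $S_2$ by $O(\delta)I$ and by a matrix $-P$, where

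$$
0\preceq P\preceq P^+:=W^{-1}\sum_i(w_i-w_i^+)\xi_i\xi_i^\top .
$$

We have $\mathrm{tr}\,P\le C\delta d\le Cd^{1/100}\sqrt\omega$. By (13), the Cauchy–Schwarz inequality and the fourth moment bound, $\|\mathbb EP^+\|\le C\sqrt\delta\le Cd^{-0.32}$. The terms of $P^+$ have norm at most $Cd^{-1/3}$ and total variance at most $Cd^{-1/3}\|\mathbb EP^+\|$. Hence $\|P^+\|\le d^{-0.3}$ w.o.p., and

$$
\|P\|_F^2\le\|P\|\,\mathrm{tr}\,P\le d^{-1/4}\omega .
$$

So (14) and (15) also hold for the actual sums. They give $|\mathbf e|\le Cd^{-0.49}\sqrt\omega$ and $|\mathbf e|^2\le Cd^{-0.3}$, and the lemma follows. ∎

## Appendix B. Proof of Lemma 5

Let $n=\lfloor d^{19/20}\rfloor$, $n_1=\lfloor d^{9/10}\rfloor$ and $\epsilon_1=d^{-2/5}$. It suffices to show that, w.o.p., more than $n_1$ eigenvalues of $\Sigma'$ lie outside $[1-\epsilon_1,1+\epsilon_1]$, since this gives $b'\ge cd^{1/10}$.

Order the samples so that $h_1>\dots>h_M$, and put $z_i=\Sigma^{-1/2}(\theta^i-\mu)$. Let $v_i$ be the clipped weights, scaled so that $v_{n+1}=1$. Define

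$$
Z=(z_1,\dots,z_n),\qquad Y=\sum_{i\le n}v_iz_iz_i^\top\succeq ZZ^\top,\qquad R=\sum_{i>n}v_iz_iz_i^\top,\qquad S=\sum_iv_i .
$$

Let $m_1=\max\{M_c,n+1\}\le d^{4/3}$. For $i>n$ we have $v_i=\min\{1,e^{h_i-h_{m_1}}\}$. Hence $R$ is measurable with respect to $\mathcal F=\sigma(z_{n+1},\dots,z_M)$.

Choose $t_1\le t$ with $F(t_1)=2m_1/M$. By Lemmas 1 and 2(a), $\alpha(t_1)\le\alpha=o(1)$, so $MG(t_1)=(2+o(1))m_1$. Chernoff bounds now give, w.o.p.,

$$
h_{m_1}\ge t_1,\qquad \sum_{i>n}v_i\le5m_1,\qquad \max_i|z_i|^2\le2d,\qquad F(h_{n+1})\ge1/M .
$$

In particular, $\mathrm{tr}\,R\le10dm_1$.

Let $\hat S$ be the median eigenvalue of $\Sigma^{1/2}R\Sigma^{1/2}$. Define an $\mathcal F$-measurable subspace $\mathcal U$ as the intersection of two subspaces:

- the image under $\Sigma^{1/2}$ of the span of the eigenvectors of $\Sigma^{1/2}R\Sigma^{1/2}$ with eigenvalue at least $(1-2\epsilon_1)\hat S$;
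- the span of the eigenvectors of $R$ with eigenvalue at most $100m_1$, which has codimension at most $d/10$.

Every $x\in\mathcal U$ satisfies

$$
(1-2\epsilon_1)\hat S\,x^\top\Sigma^{-1}x\le x^\top Rx\le100m_1|x|^2.\tag{16}
$$

Suppose that at most $n_1$ eigenvalues of $\Sigma'$ lie outside $[1-\epsilon_1,1+\epsilon_1]$. The matrix $\Sigma^{1/2}R\Sigma^{1/2}$ differs from $S\Sigma'$ by a matrix of rank at most $n+1$. All but at most $4n$ of its eigenvalues therefore lie in $[(1-\epsilon_1)S,(1+\epsilon_1)S]$. It follows that $\hat S$ lies in this interval and that $\dim\mathcal U\ge d/2$.

The matrix $\Sigma^{1/2}(R+Y)\Sigma^{1/2}$ differs from $S\Sigma'$ by a matrix of rank at most one. Hence $x^\top(R+Y)x\le(1+\epsilon_1)S\,x^\top\Sigma^{-1}x$ on a subspace of codimension at most $n_1+1$. On its intersection with $\mathcal U$, (16) gives

$$
|Z^\top x|^2\le x^\top Yx\le5\epsilon_1x^\top Rx\le500d^{14/15}|x|^2 .
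$$

Since $n_1+1<n$, the $n$-th singular value of the projection of $Z$ onto $\mathcal U$ is $o(\sqrt d)$.

This last event is very unlikely. Given $\mathcal F$, the columns of $Z$, taken in random order, are independent standard Gaussian vectors, each conditioned on an event of probability $F(h_{n+1})\ge1/M$. Their joint density is thus at most $M^n=e^{o(d)}$ times the standard Gaussian density. A standard Gaussian $l\times n$ matrix has smallest singular value below $\sqrt l-\sqrt n-x$ with probability at most $e^{-x^2/2}$ [10]. With $l=\dim\mathcal U\ge d/2$, the conditional probability of a singular value below $\sqrt d/2$ is therefore at most $e^{-cd}$. ∎
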